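\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Charge Scheduling in the Smart Grid\\ with Polylogarithmic Extra Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Electric vehicles that share a grid connection cannot all charge at once, and deciding which of their deadlines to meet is strongly NP-hard. We show that an additive increase in supply removes this obstacle. Suppose that there are $T$ periods, and that each vehicle is plugged in during one interval and has a fixed speed limit of at most $s$. If the supply may be exceeded by $O(s\log^4 T)$ per period, then a schedule with at least the optimal welfare can be found in expected polynomial time. This bound is independent of the number of vehicles, the supply, the demands, and the number of deadlines. The worst-case guarantees of general rounding methods are polynomial in $T$. The result follows from a rounding theorem: any lottery over charging plans that fits the supply on average can be carried out, with exactly the given probabilities, within the same excess. This also gives a truthful-in-expectation mechanism, provided that the vehicles' physical limits are public and energy delivered early can be withheld. For the rounding theorem, an excess of $\Omega(s\log T)$ can be necessary. When vehicles may bid on alternative plans, reaching the optimal welfare with any constant multiple of $s$ is NP-hard.
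\end{abstract}

\section{Introduction}

A car park full of electric vehicles can draw more power than its grid connection supplies. Most drivers do not mind waiting, as long as their battery holds enough energy at the moments that matter to them. The operator must therefore decide whose wishes to honor and when to charge each car. \citet{weerdt} formalized this as the \emph{charge scheduling problem}. They showed that maximizing welfare is strongly NP-hard when the horizon is long and vehicles have several deadlines. They also noted that this stands in the way of the Vickrey--Clarke--Groves (VCG) mechanism, which needs an exact optimum.

The next question is what it costs to get around this hardness, and a natural currency is supply. How much additional power does an efficient algorithm need to do as well as an optimal one? With unit charging speed and $T$ periods, general rounding methods give answers such as $\sqrt T$, or roughly the square root of the supply. These methods treat the periods as unrelated goods, and for unrelated goods $\sqrt T$ cannot be improved.

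In charging, the periods are related: energy that arrives earlier is never worse. In this paper we show that this reduces the answer to $O(\log^4 T)$. The bound allows time-varying supply, different speeds, arrival times, unbounded demand, and any number of deadlines per vehicle. If no additional power is available, the same algorithm loses an $O(\log^4 T/k)$ fraction of the welfare, where $k$ is the smallest supply divided by the largest speed. Independent randomized rounding guarantees a loss of order $\sqrt{\log T/k}$.

The proof works with prices. Given a price for each period, a vehicle cares only about the cheapest way to meet its deadlines. We show that, measured by these costs, there are few essentially different price vectors. We then prove a general theorem: whenever there are few different price vectors, lotteries can be rounded with little extra supply. The reason is that an agent is fractional in a linear program only if the dual prices make it indifferent between two options. If the objective is random, a small family of price vectors cannot make many agents indifferent at once.

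The next two sections define the model and discuss earlier work. The section after them proves the upper bound and then the lower bounds. We end with incentives and open problems.

\section{The Charge Scheduling Problem}

There are $T\ge2$ periods and $n$ agents, and period $t$ has supply $m_t\ge0$. We write $[t]=\{1,\dots,t\}$ and $f(A)=\sum_{t\in A}f(t)$. Logarithms have base 2. All numbers in the input are rational and encoded in binary. The periods are listed explicitly, so a polynomial running time may depend polynomially on $T$.

Agent $i$ has a speed limit $s_i(t)\ge0$ in each period and a battery capacity $W_i$. An \emph{allocation} for $i$ is a vector $a$ with $0\le a(t)\le s_i(t)$ and $\bar a(T)\le W_i$, where $\bar a(t)=a([t])$ is the cumulative charge. A \emph{schedule} gives an allocation $a_i$ to each agent. It has \emph{overload} at most $\Delta$ if
\[
\sum_i a_i(t)\le m_t+\Delta\quad\text{for every }t.
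\]

We measure overload in units of a single vehicle. With $s_i(T+1)=0$, the \emph{size} of agent $i$ is
\[
\sigma_i=\min\Big\{W_i,\ \sum_{t=1}^T|s_i(t)-s_i(t+1)|\Big\},
\]
and $\sigma=\max_i\sigma_i$, which we assume to be positive. Every allocation for $i$ has $a(t)\le\sigma_i$. The main cases are as follows.
\begin{itemize}
\item An agent with a \emph{fixed speed} $s$ has size at most $s$, however much energy it needs. If it is plugged in during $g$ intervals and has speed 0 otherwise, its size is at most $2gs$.
\item An agent with \emph{unbounded speed}, with or without \emph{gaps} in its availability, has $s_i(t)\in\{0,W_i\}$ and size at most $W_i$.
\end{itemize}

A \emph{plan} for agent $i$ is a vector $w$ with $0\le w(d)\le\min\{W_i,s_i([d])\}$ for all $d\in[T]$. It asks for $w(d)$ units by deadline $d$. An allocation $a$ \emph{meets} $w$ if $\bar a(d)\ge w(d)$ for all $d$. These allocations form a nonempty polytope $P_w$. We consider two ways of giving a valuation $v_i$, both with nonnegative values.
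\begin{itemize}
\item A \emph{deadline valuation}, as used by \citet{weerdt}, is a list of triples $(v_{i,k},d_{i,k},w_{i,k})$. Here $v_i(a)$ is the sum of the values $v_{i,k}$ with $\bar a(d_{i,k})\ge w_{i,k}$.
\item A \emph{menu valuation} is a list of plans with values, which implicitly includes the zero plan with value 0. Here $v_i(a)$ is the largest value of a plan that $a$ meets.
\end{itemize}
The \emph{welfare} of a schedule is $\sum_i v_i(a_i)$, and $\OPT$ is the largest welfare of a schedule without overload.

A \emph{lottery} gives each agent a probability distribution over finitely many of its plans. Write $x_w$ for the probability of $w$, regarding plans of different agents as distinct. The lottery \emph{fits} $m$ if there are $a_w\in P_w$ with $\sum_w x_wa_w\le m$. Such a lottery respects the supply on average. We want to correlate the agents' draws so that it nearly does so in every outcome.

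\section{Relation to Known Scheduling and Rounding Results}

With one deadline per agent, fixed speeds and constant supply, charge scheduling is the problem of scheduling malleable jobs with deadlines. \citet{jain} give a truthful approximation for it; see also \citet{wu}. Their ratio contains the factor $1-1/\lambda$, where every deadline is assumed to be at least $\lambda$ times the job's minimum duration. We make no such slackness assumption. With unit speeds, arrival times and a constant integer supply, the problem becomes $P|r_j,pmtn|\sum v_jU_j$.

Several general methods round a fractional solution at the price of an additive overload. Table~\ref{tab} lists what they give here. The vertex argument behind the Shapley--Folkman lemma leaves at most $T$ agents fractional \citep{udell}, and has been applied to vehicle charging by \citet{vujanic}. Iterative rounding implements a lottery with an overload of the order of the largest bundle \citep{beck,nguyen}. That is already better than our bound if all speeds are unbounded, so our contribution concerns limited speeds, where a bundle can be as large as $\sigma T$. The other entries come from independent rounding \citep{raghavan} and from the discrepancy of general matrices \citep{spencer,lsv}. We know of no earlier bound for limited speeds that is polylogarithmic in $T$ and independent of supply and demand.

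\begin{table}[t]
\centering
\begin{tabular}{l|l}
method & overload\\\hline
vertex of the linear program & $O(\sigma T)$\\
iterative rounding & $O(\max_i W_i)$\\
independent rounding (with high probability) & $O(\sqrt{\sigma m_t\log T}+\sigma\log T)$\\
general discrepancy bounds & $O(\sigma\sqrt T)$\\\hline
upper bound (Theorem~\ref{thm:lottery}) & $O(\sigma\log^4T)$\\
lower bound (Theorem~\ref{thm:gap}) & $\Omega(\sigma\log T)$
\end{tabular}
\caption{\label{tab}Overload incurred in rounding a lottery that fits the supply.}
\end{table}

Discrepancy theory has given additive guarantees elsewhere, notably in bin packing \citep{hoberg}. Our rounding step optimizes a random linear objective, as \citet{eldan} do to find partial colorings, building on \citet{rothvoss}. Their analysis assumes a lower bound on the Gaussian measure of the feasible set; ours counts dual solutions. The encoding in Proposition~\ref{prop:order} is the approximate range-counting structure of \citet{wei}, applied at every scale, and we include a proof in the form we need. Turning a rounding that preserves probabilities into a truthful mechanism is due to \citet{lavi}.

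\section{Charge Scheduling with Extra Supply}

We first study what plans cost at given prices. We then prove the rounding theorem, apply it to welfare, and show how far it could be improved.

\subsection{The Cost of a Plan}

For a polytope $P$ and prices $p\in\mathbb R^T_{\ge0}$, let $\cost_P(p)=\min_{a\in P}\langle p,a\rangle$, and abbreviate $\cost_{P_w}$ to $\cost_w$. Order the periods as $\pi_1,\dots,\pi_T$ by nonincreasing price, breaking ties by index. Let $A_k=\{\pi_1,\dots,\pi_k\}$, let $p_{(k)}$ be the price of $\pi_k$, and let $\delta_k=p_{(k)}-p_{(k+1)}$, where $p_{(T+1)}=0$. Then
\[
\langle p,a\rangle=\sum_k\delta_k\,a(A_k)\qquad\text{and}\qquad\sum_kk\delta_k=\|p\|_1.
\]

Let $w$ be a plan of an agent with speed limits $s$, and put $w(0)=0$. Any allocation that meets $w$ takes at least
\[
L_w(A)=\max_{0\le d\le T}\big(w(d)-s([d]\setminus A)\big)
\]
units from a set $A$ of periods. The greedy argument of \citet{edmonds} shows that this is attained on all the sets $A_k$ at once.

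\begin{prop}\label{prop:cost}
The vector given by $a(\pi_k)=L_w(A_k)-L_w(A_{k-1})$ lies in $P_w$, and
\[
\cost_w(p)=\langle p,a\rangle=\sum_{k=1}^T\delta_kL_w(A_k).
\]
\end{prop}
\begin{proof}
Write $L=L_w$. We have $L(\emptyset)=0$ and $L([T])=\max_dw(d)$, and adding a period $t$ to a set raises $L$ by between 0 and $s(t)$. So $a$ is an allocation.

Suppose that the maxima defining $L(A)$ and $L(B)$ are attained at $d$ and $e$, where $d\le e$ without loss of generality. Then
\begin{align*}
L(A\cup B)&\ge L(B)+s((A\setminus B)\cap[e]),\\
L(A\cap B)&\ge L(A)-s((A\setminus B)\cap[d]).
\end{align*}
Adding these shows that $L$ is supermodular. Hence, for every $B$,
\[
a(B)\ge\sum_{k:\pi_k\in B}\big(L(A_k\cap B)-L(A_{k-1}\cap B)\big)=L(B).
\]
Taking $B=[d]$ gives $\bar a(d)\ge w(d)$, so $a\in P_w$. Finally, $a(A_k)=L(A_k)\le a'(A_k)$ for all $a'\in P_w$ and all $k$, so $a$ is cheapest.
\end{proof}

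We will see that $L_w(A)$ changes little when the counts $|A\cap[t]|$ change little. So we next describe these counts approximately, with few bits.

\begin{prop}\label{prop:order}
For $R\ge1$, the orderings of $[T]$ can be divided into $2^{O(R\log^3T)}$ classes such that any two orderings $\pi,\pi'$ in one class satisfy
\[
\big|\,|A_k\cap[t]|-|A'_k\cap[t]|\,\big|\le\frac{k}{2R}\qquad\text{for all }k,t\in[T].
\]
\end{prop}
\begin{proof}
Extend each ordering by $\pi_k=k$ for $T<k\le2T$, and write $h_k(t)=|A_k\cap[t]|$. For each $K=2^q<2T$ we record $O(R\log^2T)$ bits such that orderings with equal records have $|h_k(t)-h'_k(t)|\le K/(4R)$ for all $k\le K$. This proves the claim, because there are $O(\log T)$ values of $K$, and each $k\le T$ has one with $k\le K<2k$.

Fix $K$, and let $\gamma=\lceil K/(4R(2q+1))\rceil$. Halve $[K]$ recursively into dyadic intervals. For such an interval $I$ and $0\le\rho\le|I|$, let $I[\rho]$ consist of the $\rho$ indices $j\in I$ with the smallest $\pi_j$. If $I$ has left half $I_1$ and right half $I_2$, let $\ell_I(\rho)=|I[\rho]\cap I_1|$. We record
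\begin{enumerate}
\item the periods $t\in[2T]$ at which $\lfloor h_K(t)/\gamma\rfloor$ increases, and
\item for each $I$ with $|I|\ge2$, the numbers $\lfloor\ell_I(j\gamma)/\gamma\rfloor$ for $0\le j\le|I|/\gamma$.
\end{enumerate}
The first item has at most $K/\gamma$ entries. Each sequence in the second starts at 0 and has increments 0 or 1, so together they take at most $qK/\gamma$ bits. As $K/\gamma=O(R\log T)$, the record has $O(R\log^2T)$ bits.

Suppose that $\pi$ and $\pi'$ have equal records. Then $|h_K(t)-h'_K(t)|\le\gamma-1$. Also $|\ell_I(\rho)-\ell'_I(\rho)|\le2(\gamma-1)$: at the last multiple of $\gamma$ up to $\rho$ the two differ by at most $\gamma-1$, and from there each grows by between 0 and $\gamma-1$.

Fix $k\le K$, and let $F_I(\rho)=|I[\rho]\cap[k]|$, which has increments 0 or 1. We show by induction that
\[
|F_I(\rho)-F'_I(\rho)|\le2j(\gamma-1)\qquad\text{if }|I|=2^j.
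\]
For $j=0$ the two functions are equal. For $j\ge1$, put $\ell=\ell_I(\rho)$, so that $I[\rho]=I_1[\ell]\cup I_2[\rho-\ell]$. Then
\[
F_I(\rho)=\begin{cases}F_{I_1}(\ell)&\text{if }k\le\max I_1,\\ \ell+F_{I_2}(\rho-\ell)&\text{otherwise.}\end{cases}
\]
Both expressions are 1-Lipschitz in $\ell$, so replacing $\ell$ by $\ell'_I(\rho)$ changes them by at most $2(\gamma-1)$. By induction, then replacing $F$ by $F'$ changes them by at most $2(j-1)(\gamma-1)$. The result is $F'_I(\rho)$, which completes the induction.

Since $h_k(t)=F_{[K]}(h_K(t))$, we get $|h_k(t)-h'_k(t)|\le(2q+1)(\gamma-1)\le K/(4R)$.
\end{proof}

Let $\kappa\ge1$. We say that a family of nonempty polytopes in $[0,1]^T$ has \emph{price complexity} at most $\kappa$ if the following holds for every $R\in(0,T]$. The vectors $p\ge0$ with $\|p\|_1\le R$ can be divided into at most $2^{\kappa R}$ classes such that
\[
|\cost_P(p)-\cost_P(p')|\le1
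\]
for all $P$ in the family and all $p,p'$ in one class.

\begin{prop}\label{prop:complexity}
The polytopes of all plans of all agents of size at most 1 have price complexity $O(\log^3T)$.
\end{prop}
\begin{proof}
If $R\le1$, all costs lie in $[0,1]$ and one class suffices. For $1<R\le T$, define thresholds $\theta_j=\frac1{4T}(1+\frac1{4R})^j$ for $j\ge0$. Put two price vectors in one class if they agree on
\begin{enumerate}
\item the class of their ordering in Proposition~\ref{prop:order},
\item the number of prices that are at least $\theta_j$, for every $\theta_j\le R$, and
\item the integer parts $\lfloor p_t\rfloor$, for every $t$.
\end{enumerate}
There are $O(R\log T)$ relevant thresholds, so the second item takes $O(R\log^2T)$ bits. The third has at most $(T+1)^R$ possibilities. In total there are $2^{O(R\log^3T)}$ classes.

Let $p,p'$ be in one class, and let $w$ be a plan of an agent of size at most 1. If its battery capacity is at most 1, each of its allocations has $|\langle p-p',a\rangle|\le\|p-p'\|_\infty\le1$, and we are done. Otherwise its speed limits satisfy $\sum_u|s(u)-s(u+1)|\le1$. Summation by parts gives
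\[
s(A\cap[d])=\sum_{u=1}^T\big(s(u)-s(u+1)\big)\,\big|A\cap[\min\{u,d\}]\big|.
\]
With the first item, this implies $|L_w(A_k)-L_w(A'_k)|\le k/(2R)$.

By the second item, $p_{(k)}$ and $p'_{(k)}$ are both below $\theta_0$ or both in one interval $[\theta_j,\theta_{j+1})$. Hence
\[
\sum_k|p_{(k)}-p'_{(k)}|\le\sum_k\Big(\frac1{4T}+\frac{p_{(k)}}{4R}\Big)\le\frac12 .
\]
Let $a'\in[0,1]^T$ be the allocation of Proposition~\ref{prop:cost} for $p'$. That proposition gives
\[
\cost_w(p)-\cost_w(p')=\sum_k\delta_k\big(L_w(A_k)-L_w(A'_k)\big)+\sum_k\big(p_{(k)}-p'_{(k)}\big)a'(\pi'_k).
\]
Each of the two sums is at most $1/2$ in absolute value.
\end{proof}

\subsection{Rounding a Lottery}

The rounding uses nothing about charging except Proposition~\ref{prop:complexity}, so we state it in general. Each agent has finitely many \emph{options}. An option $c$ is a nonempty polytope $P_c\subseteq[0,1]^T$ given by rational inequalities, with cost function $\cost_c$. As before, a lottery $x$ is a distribution over each agent's options, and it fits $m$ if $\sum_cx_ca_c\le m$ for some $a_c\in P_c$. Its \emph{excess} is $\ex(x)=|\{c:x_c>0\}|-n$, which is zero exactly when no randomness is left.

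The main step splits a lottery into two lotteries with smaller excess.

\begin{prop}\label{prop:split}
Suppose that the options have price complexity at most a given integer $\kappa$. Let $x$ fit $m$, let $16\le\ex(x)\le T$, and let all $x_c$ be multiples of $1/Q$ for an integer $Q\ge T$. In expected polynomial time we can find lotteries $x^+$ and $x^-$, also in multiples of $1/Q$, such that $x=\frac12(x^++x^-)$, both fit $m+O(\kappa)\one$, and both have excess at most $\frac78\ex(x)$.
\end{prop}
\begin{proof}
For each agent, form as many disjoint pairs as possible from its options of positive probability. The total number $N$ of pairs satisfies $8\le\ex(x)/2\le N\le T$. Write pair $j$ as $(c_j,c'_j)$ with $\mu_j:=x_{c_j}\le x_{c'_j}$, so that $\mu_j\le1/2$. For $z\in[-1,1]^N$, let $x(z)$ be the lottery obtained by adding $\mu_jz_j$ to $x_{c_j}$ and subtracting it from $x_{c'_j}$, for every $j$.

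Let $G=2^{28}$ and $C=2G\kappa$. Draw $g_1,\dots,g_N$ independently and uniformly from $[G]$, and solve
\begin{align*}
\max\quad&\langle g,z\rangle\\
\text{subject to}\quad&\textstyle\sum_cy^+_c\le m+C\one,\quad\sum_cy^-_c\le m+C\one,\quad\sum_jz_j=0,\\
&z\in[-1,1]^N,\qquad y^\pm_c\in x_c(\pm z)\,P_c\ \text{ for all }c.
\end{align*}
This is a linear program, since scaling $P_c$ only scales the right-hand sides of its inequalities. It is feasible with $z=0$. Let $z^*$ be optimal, and let $F=\{j:|z^*_j|<1\}$. We show that $|F|\le N/4$ with probability at least $1-2^{-N}$.

Take optimal dual multipliers $p,p'\ge0$ and $\nu\in\mathbb R$ for the constraints on the first line. Maximizing the Lagrangian over the variables $y^\pm_c$ leaves
\begin{align*}
\Phi(z)={}&\langle g,z\rangle-\nu\sum_jz_j+\langle p+p',m+C\one\rangle\\
&-\sum_cx_c(z)\cost_c(p)-\sum_cx_c(-z)\cost_c(p').
\end{align*}
By strong duality, $z^*$ maximizes $\Phi$ over $[-1,1]^N$, and $\Phi(z^*)=\langle g,z^*\rangle\le GN$. This has two consequences.

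First, since $x$ fits $m$, we have $\sum_cx_c\cost_c(p)\le\langle p,m\rangle$, and likewise for $p'$. Thus $C(\|p\|_1+\|p'\|_1)\le\Phi(0)\le GN$. Both price vectors therefore have norm at most $R:=N/(2\kappa)\le T$.

Second, $\Phi$ is affine, so the coefficient of $z_j$ vanishes for $j\in F$. With $u_j(p)=\mu_j(\cost_{c_j}(p)-\cost_{c'_j}(p))$, this says that
\begin{equation}\label{eq:tie}
g_j=\nu+u_j(p)-u_j(p')\qquad\text{for all }j\in F.
\end{equation}

Fix, independently of $g$, the classes for this $R$ and one representative of each. Let $\hat p,\hat p'$ represent $p,p'$, and put $\hat u_j=u_j(\hat p)-u_j(\hat p')$. As $\mu_j\le1/2$, the function $u_j$ varies by at most 1 on a class. If $F$ is nonempty and $j_0=\min F$, then Equation~\ref{eq:tie} gives
\begin{equation}\label{eq:near}
\big|(g_j-g_{j_0})-(\hat u_j-\hat u_{j_0})\big|\le4\qquad\text{for all }j\in F.
\end{equation}
Now consider any fixed triple $(\hat p,\hat p',F)$ with $|F|>N/4$. Given $g_{j_0}$, condition~(\ref{eq:near}) leaves at most 9 values for each other $g_j$ with $j\in F$. So it holds with probability at most $(9/G)^{|F|-1}\le(9/G)^{N/8}\le8^{-N}$. There are at most $2^{2\kappa R}2^N=4^N$ triples, so $\Pr[|F|>N/4]\le2^{-N}$.

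Redraw $g$ until $|F|\le N/4$. Since $\sum_jz_j^*=0$, the numbers of coordinates equal to $+1$ and to $-1$ differ by at most $|F|$. Each of these numbers is therefore at least $N/4$. Option $c_j$ has probability zero in $x(z^*)$ if $z_j^*=-1$, and in $x(-z^*)$ if $z^*_j=1$. So both lotteries lose at least $N/4\ge\ex(x)/8$ options.

Finally, round each $\mu_jz^*_j$ toward zero to a multiple of $1/Q$, and let $x^\pm$ be the resulting lotteries. Coordinates with $z^*_j=\pm1$ are unchanged. In each lottery at most $N$ probabilities increase, each by less than $1/Q$. Hence both fit $m+(C+1)\one$.
\end{proof}

\begin{thm}\label{thm:general}
Suppose that the options have price complexity at most a given integer $\kappa$, and let $x$ be a rational lottery that fits $m$. In expected polynomial time we can draw an option $c(i)$ and a point $a_i\in P_{c(i)}$ for every agent such that
\begin{enumerate}
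\item each option $c$ is drawn with probability exactly $x_c$, and
\item $\sum_ia_i\le m+O(\kappa\log T)\one$ in every outcome.
\end{enumerate}
Given values $v_c$, the first guarantee can be replaced by $\sum_iv_{c(i)}\ge\sum_cx_cv_c$ in every outcome.
\end{thm}
\begin{proof}
Consider the following algorithm.
\begin{enumerate}
\item Find points $a_c\in P_c$ with $\sum_cx_ca_c\le m$. The lotteries $x'$ with $\sum_cx'_ca_c\le m$ form a polytope whose vertices have at most $n+T$ nonzero coordinates. Write $x$ as a convex combination of vertices, which takes polynomial time \citep{gls}, and replace $x$ by a vertex drawn from this combination. Let $Q\ge T$ be a common denominator of its entries.
\item While $\ex(x)\ge16$, apply Proposition~\ref{prop:split}, replace $x$ by $x^+$ or $x^-$ according to a fair coin, and raise the supply accordingly.
\item Find points $a_c$ showing that $x$ fits the current supply. Draw an option for each agent from $x$, and give the agent the corresponding point.
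\end{enumerate}
After the first step the excess is at most $T$. The second step thus has $O(\log T)$ rounds, each adding $O(\kappa)$ to the supply. The denominator $Q$ stays fixed, so all linear programs have polynomial size. In the third step at most 15 agents are still random, which adds at most 15 to each period. Every step preserves $x$ in conditional expectation, which gives the probabilities.

For the last statement, replace each draw of a vertex, a sign or a final option by the alternative of largest value. Then $\sum_cx_cv_c$ never decreases.
\end{proof}

Dividing all amounts of energy by $\sigma$ and using Proposition~\ref{prop:complexity}, we obtain the main result.

\begin{thm}\label{thm:lottery}
There is a $\Delta=O(\sigma\log^4T)$, depending only on $\sigma$ and $T$, with the following property. Given a rational lottery over plans that fits the supply, we can draw in expected polynomial time one plan per agent, and a schedule meeting these plans, such that each plan has exactly its given probability and the overload is always at most $\Delta$.
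\end{thm}

\subsection{Maximizing Welfare}

It remains to find a good lottery. Let $\LP(m)$ be the maximum of $\sum_i\E[v_i(b_i)]$ over finitely supported random allocations $b_i$ with $\sum_i\E[b_i]\le m$. Clearly $\LP(m)\ge\OPT$.

\begin{prop}\label{prop:lp}
For deadline and menu valuations, an optimal solution of $\LP(m)$ with polynomial support can be found in polynomial time.
\end{prop}
\begin{proof}
In a deadline valuation, discard the triples that cannot be met even on their own. Each set $S$ of the remaining triples defines a plan, with the sum of their values. So a deadline valuation is a menu of exponential length.

An allocation whose best met plan is $w$ is a convex combination of vertices of $P_w$. Hence $\LP(m)$ is a finite linear program, with one variable for each agent, plan $w$ on its menu, and vertex of $P_w$. It has $n+T$ constraints besides nonnegativity. By the equivalence of separation and optimization \citep{gls}, it suffices to separate its dual. That is, given $p\ge0$, we must find for each agent a plan that maximizes value minus cost, and a cheapest vertex for it.

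For an explicit menu we try every plan. For a deadline valuation, Proposition~\ref{prop:cost} shows that the set $S$ costs
\[
\sum_{j=1}^T\delta_j\max\Big\{0,\ \max_{k\in S}\big(w_{i,k}-s_i([d_{i,k}]\setminus A_j)\big)\Big\}.
\]
This is submodular in $S$, and the value is additive. So the best $S$ is found by submodular function minimization, which takes polynomial time \citep{gls}. A cheapest vertex is then found by linear programming.
\end{proof}

\begin{thm}\label{thm:welfare}
For deadline and menu valuations, a schedule with welfare at least $\LP(m)\ge\OPT$ and overload at most $\Delta=O(\sigma\log^4T)$ can be found in expected polynomial time. Both guarantees hold in every run.
\end{thm}
\begin{proof}
Solve $\LP(m)$. For each allocation $b$ in the support of agent $i$, take its cumulative vector $\bar b$ as a plan with value $v_i(b)$. This gives a lottery that fits $m$. Any allocation $a$ that meets $\bar b$ has $v_i(a)\ge v_i(b)$. Now apply the last statement of Theorem~\ref{thm:general}, with Proposition~\ref{prop:complexity}.
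\end{proof}

If the supply is a hard limit, we can set the overload aside in advance.

\begin{cor}\label{cor:hard}
Let $m_{\min}=\min_tm_t\ge\Delta$. For deadline and menu valuations, a schedule without overload and with welfare at least $(1-\Delta/m_{\min})\OPT$ can be found in expected polynomial time.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:welfare} to the supply $m-\Delta\one\ge(1-\Delta/m_{\min})m$. Using an optimal schedule with probability $1-\Delta/m_{\min}$, and charging nobody otherwise, is feasible for $\LP(m-\Delta\one)$.
\end{proof}

The theorem also applies to classical machine scheduling.

\begin{cor}
Consider $P|r_j,pmtn|\sum v_jU_j$ on $m$ machines, with integer data and due dates at most $T$. In expected time polynomial in $T$ and the input size, we can find a schedule on $m+O(\log^4T)$ machines whose cost is at most the optimal cost on $m$ machines.
\end{cor}
\begin{proof}
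Make each job an agent with one deadline and with speed 1 inside its window, so that $\sigma\le2$. Apply Theorem~\ref{thm:welfare}. Within one period, amounts of at most 1 that sum to at most an integer $m'$ can be processed on $m'$ machines by the wrap-around rule of \citet{mcnaughton}.
\end{proof}

\subsection{Lower Bounds}

We next show that the overload in Theorem~\ref{thm:lottery} must grow with $T$, and that for menu valuations this is also computationally necessary in Theorem~\ref{thm:welfare}. Both proofs use the following construction. All $n$ agents have speed 1 in every period and capacity $T$, so $\sigma=1$.

Time consists of $q$ consecutive \emph{blocks}, each with $H$ \emph{segments}. If $B_j$ periods precede block $j$, then each of its segments has $\lambda_j=\max\{1,nB_j\}$ periods. Thus $T=H(1+nH)^{q-1}$. A \emph{pattern} $\alpha\in\{0,\dots,H\}^q$ stands for charging at full speed in the first $\alpha_j$ segments of each block $j$. Its plan asks for the resulting cumulative charge at the end of each of these runs, so it has at most $q$ deadlines.

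\begin{prop}\label{prop:blocks}
Give each agent a pattern, and let $N_{j,k}$ be the number of agents with $\alpha_j\ge k$. The plans can be met with load $N_{j,k}$ throughout segment $k$ of block $j$, for all $j$ and $k$. Every schedule that meets them has load at least $N_{j,k}-1$ in some period of that segment.
\end{prop}
\begin{proof}
For the first claim, follow the patterns. For the second, an agent with $\alpha_j\ge k$ needs at least $\alpha_j\lambda_j$ units by the end of segment $\alpha_j$ of block $j$. It gets at most $B_j$ before the block and at most $\lambda_j$ in each segment. So it gets at least $\lambda_j-B_j$ in segment $k$. The average load there is at least $N_{j,k}(1-B_j/\lambda_j)\ge N_{j,k}-1$.
\end{proof}

The first bound follows a path in a tree, as in Hoffman's example in discrepancy theory \citep[see][]{matousek}.

\begin{thm}\label{thm:gap}
For infinitely many $T$ there is a lottery that fits the supply, with unit speeds and two plans of at most two deadlines per agent, such that every schedule meeting one plan of each agent exceeds the supply by at least $\frac1{12}\log T-1$ in some period.
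\end{thm}
\begin{proof}
Let $q=2$ and $H=2^D$. There is one agent for each dyadic interval $(l,r]$ of $[H]$ with at least two elements. So $n=H-1$ and $T\le H^3$. If the interval has midpoint $c$, the agent has the \emph{left} pattern $(c,c)$ and the \emph{right} pattern $(l,r)$, each with probability $1/2$. The supply in each segment is $\E[N_{j,k}]$.

Consider the contribution of this agent to $N_{1,k}+N_{2,k}$. For $k\notin(l,r]$ it is the same under both patterns. For $k\in(l,c]$ the left pattern contributes one more than the right, and for $k\in(c,r]$ the right contributes one more than the left.

Given any choice of patterns, start with $[H]$ and repeatedly move to the half named by the pattern of the current interval. This ends at a $k$ for which $N_{1,k}+N_{2,k}$ exceeds its mean by $D/2$. One of the two terms exceeds its mean by at least $D/4\ge\frac1{12}\log T$. Now apply Proposition~\ref{prop:blocks}.
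\end{proof}

For the second bound we amplify errors with a Hadamard matrix, as \citet{charikar} do for discrepancy. For a power of two $r$, let $\mathcal H_r\subseteq\{-1,1\}^r$ consist of the rows of a Hadamard matrix and their negatives. By orthogonality,
\begin{equation}\label{eq:had}
\max_{\eta\in\mathcal H_r}\langle\eta,e\rangle\ge\|e\|_2\qquad\text{for all }e\in\mathbb R^r.
\end{equation}

\begin{thm}\label{thm:hard}
Consider instances with unit speeds in which each agent has a menu of two plans of value 1. For every constant $c$, it is NP-hard to distinguish instances with $\OPT=n$ from those in which no schedule with overload at most $c$ has welfare $n$. Moreover, for every $\varepsilon\in(0,\frac12)$, no expected polynomial-time algorithm always reaches $\OPT$ with overload $O(\log^{1/2-\varepsilon}T)$, unless NP has randomized quasi-polynomial-time algorithms.
\end{thm}
\begin{proof}
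We use the following result of \citet{feige}. Consider formulas with $M$ clauses, each on three distinct variables, in which every variable occurs in five clauses. For some $\varphi>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $\varphi M$ clauses.

Replace each clause by the equation saying that its three literals and two new 0/1 variables sum to 3. This can be satisfied exactly when the clause is true. Each equation shares variables with at most 12 others. So we can color the equations with 13 colors such that those of one color have disjoint variables.

Let $r\le M/13$ be a power of two. Split each color into groups of $r$ equations, padding with $0=0$. At most $M/r+13\le2M/r$ groups arise. Add trivial groups so that every color has the same number $H\le M$ of groups.

Create one block $j$ for each color and each $\eta\in\mathcal H_r$, so that $q=26r$. For an assignment $y$, let $f_{j,k}(y)=\langle\eta,e\rangle$, where $e\in\mathbb Z^r$ lists the left side minus the right side of each equation in group $k$ of that color. This function is affine in $y$, and the variables have coefficients in $\{-1,0,1\}$. For fixed $j$, each variable occurs in at most one $f_{j,k}$.

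Create one agent for each variable $y_i$, with one pattern for each of its two values:
\[
\alpha_j=\begin{cases}
k-1+y_i&\text{if $y_i$ has coefficient $1$ in }f_{j,k},\\
k-y_i&\text{if $y_i$ has coefficient $-1$ in }f_{j,k},\\
0&\text{if $y_i$ occurs in no }f_{j,k}.
\end{cases}
\]
Then $N_{j,k}-f_{j,k}(y)$ does not depend on $y$, and we let it be the supply in that segment. It is nonnegative, because the equations of a single group can be satisfied together.

If the formula is satisfiable, some $y$ makes all $f_{j,k}$ zero, and $\OPT=n$ by Proposition~\ref{prop:blocks}. In the other case, a schedule with welfare $n$ meets the plans of some assignment $y$. This assignment violates at least $\varphi r/2$ equations in some group. By (\ref{eq:had}) and Proposition~\ref{prop:blocks}, the schedule exceeds the supply by at least $\sqrt{\varphi r/2}-1$ in some period.

We have $\log T=O(r\log M)$. A large constant $r$ proves the first claim. For the second, take $r=\Theta(\log^{1/\varepsilon}M)$. The instance then has quasi-polynomial size, and $\log^{1/2-\varepsilon}T=O(r^{(1+\varepsilon)(1/2-\varepsilon)})=o(\sqrt r)$.
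\end{proof}

Two simpler bounds concern the other parameters. The first shows that, if speed limits are combined with arbitrary gaps, the size $\sigma$ cannot be replaced by the largest speed.

\begin{prop}
With speed limits $s_i(t)\in\{0,1\}$ that vary arbitrarily over time, carrying out a lottery that fits the supply can require overload $\Omega(\sqrt T)$.
\end{prop}
\begin{proof}
Take $r$ agents and one period for each $\eta\in\mathcal H_r$, in which agent $i$ has speed limit $(1+\eta_i)/2$. With probability $1/2$ an agent must charge at its limit throughout, and otherwise it needs nothing. The supply is the expected load. Some outcome gives the first plan to at least half of the agents. Let $z_i=1/2$ for these agents and $z_i=-1/2$ for the others. The load in period $\eta$ exceeds the supply by at least $\sum_iz_i(1+\eta_i)/2\ge\langle\eta,z\rangle/2$. By (\ref{eq:had}), this is at least $\sqrt r/4$ for some $\eta$.
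\end{proof}

The second concerns Corollary~\ref{cor:hard}. With unit speeds and constant supply $k\ge T$, it bounds the relative loss by $O(\log^4k/k)$. The exponent of $k$ is best possible.

\begin{prop}
For every $\varepsilon\in(0,1]$, it is NP-hard to reach welfare $(1-k^{-1-\varepsilon})\OPT$ without overload, for deadline valuations with unit speeds and constant supply $k\ge T$.
\end{prop}
\begin{proof}
The reduction of \citet[Theorem~4]{weerdt} shows that maximizing welfare is NP-hard with unit supply and polynomially bounded integer values. With unit supply, we may take all speeds to be 1. Let $V\ge T$ be a polynomially bounded integer larger than the sum of all values, and let $k=\lceil V^{1/\varepsilon}\rceil$. Raise the supply to $k$, and add $k-1$ agents of speed 1 who value $T$ units by period $T$ at $V$. An optimal schedule serves all of them and solves the original instance with the remaining unit. Since $\OPT<kV$, the permitted loss is less than 1, so it forces optimality.
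\end{proof}

\section{Discussion and Future Work}

For vehicles with fixed speeds, the hardness of charge scheduling can be avoided with the power of polylogarithmically many chargers, whatever the size of the fleet. We close with what this means for self-interested drivers, and with what remains open.

\subsection{Eliciting Preferences}

Theorem~\ref{thm:lottery} preserves probabilities exactly, so VCG payments can be computed on the linear program. One point needs care. The rounding may deliver energy earlier than planned, and a driver could misreport in the hope of benefiting from this. We say that \emph{early energy can be withheld} if an agent who is promised the allocation $b$ can use only $\bar b(t)$ units at time $t$. The discharging of vehicles on departure in the mechanism of \citet{gerding} is an assumption of a similar kind.

\begin{cor}
Suppose that speed limits and battery capacities are public, that agents have private deadline or menu valuations and quasi-linear utility, and that early energy can be withheld. Then there is a truthful-in-expectation mechanism, running in expected polynomial time, with expected welfare at least $\OPT$ and overload always at most $\Delta=O(\sigma\log^4T)$. If $m_{\min}\ge\Delta$, there is also one without overload and with expected welfare at least $(1-\Delta/m_{\min})\OPT$. Withholding is not needed if all deadlines of each agent $i$ lie in one publicly known period $d_i$.
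\end{cor}
\begin{proof}
Solve $\LP(m)$ for the reported valuations. Use Theorem~\ref{thm:lottery} to draw promised allocations $b_i$ with exactly the optimal distributions, together with a schedule meeting the plans $\bar b_i$. Agent $i$ pays the optimum of the program without $i$, minus $\sum_{j\ne i}\E[v_j(b_j)]$.

Up to a term that does not depend on its report, the expected utility of $i$ is the objective of the program, evaluated with its true valuation and the reports of the others. The feasible set does not depend on the reports, so reporting truthfully maximizes this. For the second mechanism, use the supply $m-\Delta\one$ as in Corollary~\ref{cor:hard}; note that $\Delta$ depends only on public data.

For the last statement, set $s_i(t)=0$ after $d_i$, which does not increase $\sigma_i$. Stop charging agent $i$ once it has received $\bar b_i(T)$ units. Its charge at $d_i$ then equals the promised amount, and its value depends on nothing else.
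\end{proof}

It is open whether the same guarantee is possible with private deadlines and no withholding.

\subsection{Limitations and Open Problems}

Our bound is asymptotic. We have not optimized the constants, and for a single day divided into quarter hours the older bounds in Table~\ref{tab} are numerically smaller. The true worst case for lotteries lies between $\sigma\log T$ and $\sigma\log^4T$. The proofs of Theorems~\ref{thm:gap} and~\ref{thm:hard} use a choice between plans that each tie several deadlines together. A smaller overload might therefore suffice for optimal welfare under deadline valuations. Corollary~\ref{cor:hard} gives nothing when some period has supply below $\Delta$, and we do not settle the exact complexity of the single-deadline variants left open by \citet{weerdt}.

The algorithm also needs to know all vehicles in advance, and it handles one shared constraint per period. Theorem~\ref{thm:general} applies to any set of linear resource constraints, so an extension to distribution networks with line limits would follow from a bound on their price complexity. An on-line version would need a different rounding method.

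\end{document}
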